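\documentclass{scrartcl}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BP}{\mathcal{C}_{\mathrm{BP}}}
\newcommand{\Lin}{\mathcal{C}_{\mathrm{Lin}}}
\newcommand{\Cvx}{\mathcal{C}_{\mathrm{convex}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\spn}{span}
\addtokomafont{disposition}{\rmfamily}

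\begin{document}

\title{Recovering Bishop-Phelps Cones from a Separation Axiom: Dilating Families in Normed Spaces of Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
If two cones can be strictly separated in both orders by Bishop-Phelps cones of one norm, then they can be strictly separated by a hyperplane. We prove a converse. In a real normed space of dimension at least four, consider a family of closed, solid, pointed, convex cones such that every finite subset of an open homogeneous half-space lies in the interior of a member. Suppose that the family has the above property for all pairs of cones with at most five rays in total. Then there is a single continuous, non-linear, sublinear function $p$ such that every member lies between $\{f>p\}$ and $\{f\geq p\}$ for some continuous linear functional $f$. If no member has a facet, then every member is a Bishop-Phelps cone $\{f\geq p\}$. The five-ray hypothesis holds whenever symmetric separation by the family is governed by a convex hull criterion and, in dimension $n$, whenever the family shatters no $n+1$ vectors. The theorem fails in dimension three. We also prove a version for sets without cone properties. It implies that, for $d\geq3$, a family of strictly convex bodies in $\RR^d$ with exactly one member circumscribed about each simplex consists of the sections of one convex function.
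\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46N10, 46B20, 52A20, 52A35, 90C29

\section{Introduction}\label{sec:intro}

Nonlinear \textbf{cone separation theorems} are a standard source of scalarization results in nonconvex vector optimization. In many of them the separating cone is of the type introduced by Bishop and Phelps \cite{BP} (see, e.g., \cite{GGMT}, \cite{GMP}, \cite{GKT1,GKT2}, \cite{Kas}). We begin with the separation concepts of Garc\'ia-Casta\~no, G\"unther, Melguizo Padial and Tammer \cite{GGMT}, which make sense for an arbitrary family of separating cones.

Let $(X,\|\cdot\|)$ be a real normed space with dual $X^*$. A cone is a set $C$ with $0_X\in C=\RR_+\cdot C$. It is non-trivial if $\{0_X\}\neq C\neq X$, solid if $\intt C\neq\emptyset$, and pointed if $C\cap(-C)=\{0_X\}$. We call it \textbf{finite} if it is a union of finitely many rays (at least one). We write $\Cvx$ for the family of closed, solid, convex cones, and $\Lin$ for the family of closed homogeneous half-spaces.

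\begin{definition}[\cite{GGMT}]
For non-trivial cones $C,K\subseteq X$ and a family $\cC\subseteq\Cvx$, put
\begin{align*}
\cN(C,K\mid\cC)&:=\{R\in\cC\mid C\setminus\{0_X\}\subseteq\intt R,\ K\cap R=\{0_X\}\},\\
\cS(C,K\mid\cC)&:=\cN(C,K\mid\cC)\cup\cN(K,C\mid\cC).
\end{align*}
These sets describe \textbf{non-symmetric} and \textbf{symmetric} strict separation, respectively.
\end{definition}

For a continuous sublinear function $p:X\to\RR$ and $f\in X^*$, define
\begin{gather*}
C_p(f):=\{x\in X\mid f(x)\geq p(x)\},\qquad C_p^>(f):=\{x\in X\mid f(x)>p(x)\},\\
\BP(p):=\{C_p(f)\mid f\in X^*,\ C_p^>(f)\neq\emptyset\}.
\end{gather*}
We call the members of $\BP(p)$ the \textbf{Bishop-Phelps cones of $p$}. The family studied in \cite{GGMT} is $\BP(\|\cdot\|)$.

\begin{remark}\label{rem:source}
Two features of this family stand out in \cite{GGMT}. First, symmetric separation is defined by an ``or'', and yet it is governed by a single convex condition. For a suitable subfamily, it holds exactly when the convex hulls of the norm-bases of $C$ and $K$ have positive distance \cite[Th. 4.6]{GGMT}. Second, separation in both orders is no more general than linear separation:
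\begin{equation}\label{eq:both}
\cN(C,K\mid\cC)\neq\emptyset\neq\cN(K,C\mid\cC)\quad\Longrightarrow\quad\cN(C,K\mid\Lin)\neq\emptyset.
\end{equation}
This appears, for closed convex cones and under weak compactness assumptions, in \cite[Prop. 4.2, Cor. 4.1]{GGMT}. It is in fact true for every $\BP(p)$ and all non-trivial cones (Proposition \ref{prop:easy}).
\end{remark}

Many pairs of cones that can be separated by a convex cone cannot be separated by a Bishop-Phelps cone of the given norm. One would therefore like to know which other families support a theory of the same kind. The shape of an individual cone is no obstacle: by a theorem of Petschke \cite{Pet}, every convex cone with a closed bounded base is a Bishop-Phelps cone for some equivalent norm. That norm depends on the cone, however, whereas separation theorems and variable ordering structures \cite{Eich} use many cones at once. We answer the question, in dimension at least four, for families with the following richness property.

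\begin{definition}
A family $\cC$ of closed, solid, pointed, convex cones is called \textbf{dilating} if every finite set on which some $f\in X^*$ is positive lies in the interior of a member of $\cC$.
\end{definition}

Equivalently, $\cC$ separates every pair of finite cones that a hyperplane separates strictly. No parametrization or continuity of the family is required, and in finite dimension it may be countable. We say that a cone has a \textbf{facet} if its boundary contains a non-empty, relatively open subset of a closed hyperplane through $0_X$.

Let $\dim X\geq4$ and let $\cC$ be dilating. Our main results are the following.
\begin{itemize}
\item If \eqref{eq:both} holds for finite cones with at most five rays in total, then there is one continuous, non-linear, sublinear function $p$ such that every $R\in\cC$ satisfies $C_p^>(f)\subseteq R\subseteq C_p(f)$ for some $f\in X^*$. If no member has a facet, then $\cC\subseteq\BP(p)$ (Theorem \ref{th:main}). Corollary \ref{cor:norm} gives conditions under which $p$ can be chosen to be an equivalent norm.
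\item The same conclusions hold if symmetric separation by $\cC$ obeys a convex hull criterion, even after an arbitrary nonlinear transformation of the norm-bases. They also hold if $\dim X=n$ and $\cC$ has the least possible Vapnik-Chervonenkis dimension, namely $n$ (Theorem \ref{th:equiv}, Remark \ref{rem:hull}).
\end{itemize}
Thus, among dilating families without facets in dimension at least four, either feature in Remark \ref{rem:source} forces the Bishop-Phelps form. Examples \ref{ex:three}--\ref{ex:dil} show that the assumptions on the dimension, on facets and on dilation are all needed in Theorem \ref{th:main}.

The extension of symmetric separation to sets without cone properties is proposed in \cite[Sec. 6]{GGMT}. In dimension at least three, we show that strictly convex bodies which satisfy the two corresponding separation conditions are sections $\{u\leq a\}$ of one convex function $u$ by affine functions $a$ (Theorem \ref{th:sets}). As a consequence we determine, for $d\geq3$, all families of strictly convex bodies in $\RR^d$ in which every simplex has exactly one circumscribed member (Theorem \ref{th:circ}).

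\begin{remark}
Earlier work on cone separation, including the recent study of directionally fine families in \cite{GM}, derives separation properties from a given norm or a given family. Here the function $p$ is constructed from a separation property. Likewise, the Vapnik-Chervonenkis dimension of classes $\{f\geq p\}$ is known (see Wenocur and Dudley \cite{WD}, and \cite[Th. 17]{NBN} for Bregman balls), and we prove a converse.

The closest results that we know belong to geometry. Goodey \cite{Goo} and Soltan \cite{Sol} characterize ellipsoids and related convex hypersurfaces by hyperplanar intersections of translates or homothetic copies. Their families are generated by a group, while ours need have no symmetry. Liftings that exist only from a certain dimension on are known for M\"obius geometries (M\"aurer \cite{Mau}, see also Kahn \cite{Kahn}) and for simple cell complexes (Aurenhammer \cite{Aur}). The idea of exploiting one spare dimension is familiar from that circle of ideas and from Desargues' theorem. Those results start from an exact incidence structure, which a dilating family need not provide. Instead, we obtain $p$ by rescaling the boundaries of members that approach a half-space.
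\end{remark}

Section \ref{sec:prelim} introduces a framework that covers both cones and sets. Section \ref{sec:constr} contains the construction of $p$, whose key step is Proposition \ref{prop:local}. The results for cones and the examples are in Section \ref{sec:cones}, and the results for sets are in Section \ref{sec:sets}. Section \ref{sec:concl} lists some remaining questions.

\section{Preliminaries in Real Normed Spaces}\label{sec:prelim}

\subsection{Sublinear functions and Bishop-Phelps cones}

The unit sphere of $X$ is $\mathbb{S}_X$, and $B_C:=C\cap\mathbb{S}_X$ is the \textbf{norm-base} of a cone $C$. A convex cone $R$ is well-based if some $g\in X^*$ satisfies $g\geq\|\cdot\|$ on $R$. It is \textbf{rotund} if its boundary contains no segment with linearly independent endpoints. In dimension at least three, a rotund cone has no facet. A plane is a two-dimensional linear subspace.

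Let $\Omega$ be a non-empty, open, convex set with $t\Omega=\Omega$ for all $t>0$. A function $p:\Omega\to\RR$ is sublinear if it is convex and positively homogeneous. It is linear if it is the restriction of a linear functional. An additive sublinear function is linear. Hence a continuous, non-linear, sublinear function satisfies
\begin{equation}\label{eq:strict}
p(x+y)<p(x)+p(y)
\end{equation}
for all $(x,y)$ in a non-empty open subset of $\Omega\times\Omega$. We call $p$ and $p'$ \textbf{equivalent}, and write $p\sim p'$, if $p'=\lambda p+\ell$ with $\lambda>0$ and $\ell$ linear.

We use two facts about a sequence of finite convex functions on an open convex subset of a finite-dimensional space \cite[Th. 10.8 and 10.9]{Rock}. If it converges pointwise to finite values on a dense subset, then it converges locally uniformly. If it is pointwise bounded, then it has a locally uniformly convergent subsequence. We also use Gordan's alternative: for a finite set $F$, either $0_X\in\conv F$ or some $f\in X^*$ is positive on $F$.

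\begin{lemma}\label{lem:sandwich}
Let $R$ be a closed convex cone with $\emptyset\neq\intt R\subseteq\Omega$, let $p$ be continuous and sublinear on $\Omega$, and let $f\in X^*$ satisfy
\begin{equation}\label{eq:sandwich}
p\leq f\ \text{ on }\Omega\cap R,\qquad p\geq f\ \text{ on }\Omega\setminus R.
\end{equation}
Then $p=f$ on $\Omega\cap\bd R$. Moreover, either $p=f$ on $\Omega\cap R$, or
\begin{equation}\label{eq:regular}
\intt R=\{x\in\Omega\mid p(x)<f(x)\}\quad\text{and}\quad\Omega\cap R=\{x\in\Omega\mid p(x)\leq f(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from continuity. Suppose that the concave function $\psi:=f-p$ is positive at some $x_0\in\Omega\cap R$. Every $x\in\intt R$ lies on a segment $[x_0,x')$ with $x'\in\intt R$, so $\psi(x)>0$. If $\psi(x)\geq0$ for some $x\in\Omega\setminus R$, then $\psi>0$ on $[x_0,x)$. This segment contains points outside $R$, which contradicts \eqref{eq:sandwich}.
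\end{proof}

When \eqref{eq:regular} holds, we say that $R$ is \textbf{regular} for $p$.

\begin{proposition}\label{prop:easy}
Let $p:X\to\RR$ be continuous and sublinear. Then $\BP(p)$ satisfies \eqref{eq:both} for all non-trivial cones. If $p$ is a norm, then $\BP(p)$ is dilating.
\end{proposition}

\begin{proof}
Let $C_p(f)\in\cN(C,K\mid\BP(p))$ and $C_p(g)\in\cN(K,C\mid\BP(p))$, with $C_p^>(f)$ and $C_p^>(g)$ non-empty. By Lemma \ref{lem:sandwich}, we have $f>p>g$ on $B_C$ and $g>p>f$ on $B_K$. So $f-g$ separates $C$ and $K$ strictly. If $p$ is a norm, then every $C_p(f)$ is pointed. A finite set on which $f$ is positive lies in $C_p^>(tf)$ for large $t$.
\end{proof}

\subsection{A common framework for cones and sets}\label{sec:frame}

Until the end of Section \ref{sec:constr}, we assume that $\dim X\geq4$ and that $\cC$ is a family of closed, solid, pointed, convex cones. We work in one of two settings:
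\begin{itemize}
\item[(I)] $\Omega=X$.
\item[(II)] $X=Y\times\RR$ for a normed space $Y$, $\Omega=Y\times(0,\infty)$, and every $R\in\cC$ is rotund with $R\setminus\{0_X\}\subseteq\Omega$.
\end{itemize}
A member $R$ \textbf{separates $A$ from $B$} if $A\subseteq\intt R$ and $B\cap R=\emptyset$. The sets $A$ and $B$ are linearly separated if some $f\in X^*$ is positive on $A$ and negative on $B$. We assume the following for all non-empty finite sets $A,B\subseteq\Omega$:
\begin{itemize}
\item[(A1)] If $A$ and $B$ are linearly separated, then a member separates $A$ from $B$.
\item[(A2)] If $|A|+|B|\leq5$, one member separates $A$ from $B$, and another separates $B$ from $A$, then $A$ and $B$ are linearly separated.
\end{itemize}
Note that (A1) applies whenever $A$ and $B$ are disjoint and $A\cup B$ is linearly independent. In particular, any linearly independent set of at most three vectors of $\Omega$ lies in the interior of a member.

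A finite-dimensional subspace $E$ is \textbf{admissible} if $\dim E\geq2$ and $\Omega_E:=\Omega\cap E\neq\emptyset$. A member $R$ \textbf{crosses} $E$ if $E\cap\intt R\neq\emptyset$. In that case $E\cap\intt R$ and $E\cap\bd R$ are the interior and the boundary of $E\cap R$ relative to $E$.

\begin{lemma}\label{lem:cross}
Let $R\in\cC$ cross an admissible subspace $E$. Then:
\begin{itemize}
\item[$1^\circ$] $\conv(\Omega_E\setminus R)=\Omega_E$.
\item[$2^\circ$] $\Omega_E\cap\bd R$ spans $E$.
\end{itemize}
\end{lemma}

\begin{proof}
There is $v\in E$ with $\pm v\notin R$ and $\Omega_E+\RR v=\Omega_E$. In setting (I), this holds because the connected unit sphere of $E$ is not the union of its disjoint, non-empty, closed subsets cut out by $R$ and $-R$. In setting (II), take any non-zero $v\in E$ with last coordinate zero.

Since $R$ is a closed cone, for each $y\in\Omega_E$ we have $y\pm tv\notin R$ when $t$ is large. This gives $1^\circ$. If $y\in E\cap\intt R$, then the line $y+\RR v$ meets $\bd R$ on both sides of $y$. So the span of $\Omega_E\cap\bd R$ contains a non-empty open subset of $E$, which gives $2^\circ$.
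\end{proof}

The next lemma is the only place where (A2) is used.

\begin{lemma}\label{lem:radical}
Let $P,Q\in\cC$ and let $Z$ be a four-dimensional subspace. Suppose that $U:=(Z\cap\intt P)\setminus Q$ and $W:=(Z\cap\intt Q)\setminus P$ are non-empty. Then some non-zero $g\in Z^*$ satisfies $g\geq0$ on $U$ and $g\leq0$ on $W$.
\end{lemma}

\begin{proof}
It suffices to show that $0_X\notin\conv(U\cup(-W))$. Otherwise, Carath\'eodory's theorem gives $A\subseteq U$ and $B\subseteq W$ with $|A|+|B|\leq5$ and $0_X\in\conv(A\cup(-B))$. Both sets are non-empty, because $\intt P$ and $\intt Q$ are convex and do not contain $0_X$. This contradicts (A2).
\end{proof}

\subsection{Representing functions}

\begin{definition}
Let $E$ be an admissible subspace of dimension three. A \textbf{representing function} on $E$ is a non-linear, sublinear function $p:\Omega_E\to\RR$ with the following property. For every $R\in\cC$ that crosses $E$, there is $f\in E^*$ with $p\leq f$ on $\Omega_E\cap R$ and $p\geq f$ on $\Omega_E\setminus R$.
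\end{definition}

Such a function is continuous, so Lemma \ref{lem:sandwich} and the notion of regularity apply within $E$. By Lemma \ref{lem:cross}, $f$ is the only linear functional on $E$ that agrees with $p$ on $\Omega_E\cap\bd R$. Any function equivalent to a representing function is again representing.

\begin{lemma}\label{lem:rep}
Let $p$ be a representing function on $E$. Then:
\begin{itemize}
\item[$1^\circ$] Every $a\in\Omega_E\setminus\{0_X\}$ is an interior point of a member that is regular for $p$.
\item[$2^\circ$] $p$ is non-linear on $\Omega_L$ for every admissible plane $L\subseteq E$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$. Choose $x,y\in\Omega_E$ that satisfy \eqref{eq:strict} and make $a,x,y$ linearly independent. Some member $R$ contains these three vectors in its interior. As $p$ is not linear on $\Omega_E\cap R$, this member is regular.

$2^\circ$. Take $a\in\Omega_L\setminus\{0_X\}$ and $R$ as in $1^\circ$. If $p$ were linear on $\Omega_L$, then $\Omega_L\setminus R=\{x\in\Omega_L\mid p(x)>f(x)\}$ would be a convex set not containing $a$. This contradicts Lemma \ref{lem:cross} ($1^\circ$).
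\end{proof}

\section{On the Construction of a Common Representing Function}\label{sec:constr}

\subsection{Subspaces of dimension three}

The boundary of a member $Q$ that is close to a half-space is the graph of a small sublinear function $q$. By Lemma \ref{lem:radical}, every other member cuts this graph along a hyperplane. Its trace on the graph is therefore described by an inequality between $q$ and a linear functional. We rescale $q$ and let $Q$ tend to the half-space.

\begin{proposition}\label{prop:local}
Let $Z$ be a four-dimensional subspace, and let $H\subseteq Z$ be an admissible subspace of dimension three. Then there is a representing function $p$ on $H$ with the following property. If $E\neq H$ is a three-dimensional subspace of $Z$, the plane $L:=E\cap H$ is admissible, and $\tilde p$ is a representing function on $E$, then $\tilde p\sim p$ on $\Omega_L$.
\end{proposition}

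\begin{proof}
\textit{Step 1: Members close to a half-space.}
Write $H=\ker h$ with $h\in Z^*$. Since $\Omega_Z$ is open in $Z$ and meets $H$, there is $e\in\Omega_Z$ with $h(e)=1$. Let $(v_i)$ be a dense sequence in $\Omega_H$, and choose $\tau_k\in(0,1/k)$ with $v_i\pm\tau_ke\in\Omega$ for $i\leq k$. By (A1), some $Q_k\in\cC$ separates
$$\{e\}\cup\{v_i+\tau_ke\mid i\leq k\}\quad\text{from}\quad\{v_i-\tau_ke\mid i\leq k\}.$$
For $y\in H$, put
$$q_k(y):=\inf\{t\in\RR\mid y+te\in Q_k\},\qquad z_k(y):=y+q_k(y)e.$$
Up to sign conventions, $q_k$ is the scalarizing functional of \cite{GW}. It is finite and sublinear because $e\in\intt Q_k$ and $-e\notin Q_k$. For $t>0$ we have
\begin{equation}\label{eq:graph}
z_k(y)\in\bd Q_k,\qquad z_k(y)+te\in\intt Q_k,\qquad z_k(y)-te\notin Q_k.
\end{equation}
As $|q_k(v_i)|\leq\tau_k$ for $i\leq k$, the functions $q_k$ tend to zero locally uniformly on $\Omega_H$.

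Fix a closed ball $D$ of $H$ with center $c$ and $D\subseteq\Omega_H$. In setting (I) we take the unit ball, so that $c=0_X$. The function $q_k$ is not linear on $D$. Indeed, in setting (I) linearity would put a three-dimensional subspace inside the pointed cone $Q_k$, and in setting (II) it would contradict the rotundity of $Q_k$. Choose $\ell_k\in H^*$ with $\ell_k\leq q_k$ and $\ell_k(c)=q_k(c)$, and define
$$\varepsilon_k:=\max_D\,(q_k-\ell_k)>0,\qquad p_k:=(q_k-\ell_k)/\varepsilon_k.$$
The functions $p_k$ are sublinear, and
\begin{equation}\label{eq:norm}
p_k\geq0,\qquad p_k(c)=0,\qquad\max_Dp_k=1.
\end{equation}

\textit{Step 2: The trace of a member on $\bd Q_k$.}
Let $R\in\cC$ cross $H$, and put
$$U_k:=(Z\cap\intt R)\setminus Q_k,\qquad W_k:=(Z\cap\intt Q_k)\setminus R.$$
For $y\in\Omega_H$ we have $z_k(y)\to y$. Hence, by \eqref{eq:graph}, eventually $z_k(y)\in\cl U_k$ if $y\in\intt R$, and eventually $z_k(y)\in\cl W_k$ if $y\notin R$. Points $y$ of both kinds exist. So, for large $k$, Lemma \ref{lem:radical} provides a non-zero $g_k\in Z^*$ that is non-negative on $U_k$ and non-positive on $W_k$. Now
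$$g_k\circ z_k=\bigl(g_k|_H+g_k(e)\ell_k\bigr)+g_k(e)\varepsilon_k\,p_k.$$
The linear term and the coefficient of $p_k$ do not both vanish, since $g_k\neq0$. After multiplication by a positive number, this function becomes
$$\psi_k=f_k-\beta_kp_k,\qquad f_k\in H^*,\quad\beta_k\in\RR,\quad\|f_k\|+|\beta_k|=1.$$
For each fixed $y\in\Omega_H$, and for all sufficiently large $k$,
\begin{equation}\label{eq:signs}
\psi_k(y)\geq0\ \text{ if }y\in\intt R,\qquad\psi_k(y)\leq0\ \text{ if }y\notin R.
\end{equation}

\textit{Step 3: The sequence $(p_k)$ is pointwise bounded on $\Omega_H$.}
In setting (I), \eqref{eq:norm} gives $0\leq p_k\leq\|\cdot\|$. Consider setting (II), and let $D^\circ$ be the interior of $D$ in $H$. Fix $x\in\Omega_H$. We may assume that $x$ and $c$ are linearly independent, since otherwise $p_k(x)=0$. Choose $b\in D^\circ\setminus\spn\{x,c\}$. By (A1), a member $R$ separates $\{x,c\}$ from $\{b\}$. We apply Step 2 to this member.

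We first show that $\beta_k>0$ for large $k$. By Lemma \ref{lem:cross} ($1^\circ$) and the compactness of $D$, there is a finite set $F\subseteq\Omega_H\setminus R$ with $D\subseteq\conv F$. For large $k$, we have $\psi_k\leq0$ on $F$ and $\psi_k(c)\geq0$. If $\beta_k\leq0$, then $\psi_k$ is convex and attains its maximum $0$ over $D$ at the center $c$. So it vanishes on $D$. This is impossible, because $(f_k,\beta_k)\neq0$ and $p_k$ is not linear on $D$.

Suppose next that $\beta_k\to0$ along a subsequence. We may assume that $f_k\to f\neq0$ along it. By \eqref{eq:norm} and \eqref{eq:signs}, $f$ is non-negative on $D^\circ\cap\intt R$ and non-positive on $D^\circ\setminus R$. Both sets are non-empty and open in $H$, so both inequalities are strict. Therefore $D^\circ\cap\ker f$ is a non-empty, relatively open subset of a plane, and it lies in $\bd R$. This contradicts the rotundity of $R$.

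Thus $\liminf_k\beta_k>0$. For large $k$, \eqref{eq:signs} gives $0\leq p_k(x)\leq f_k(x)/\beta_k$, so $(p_k(x))$ is bounded.

\textit{Step 4: The limit is a representing function.}
After passing to a subsequence, which we keep from now on, $p_k$ converges locally uniformly on $\Omega_H$ to a sublinear function $p$. This function inherits \eqref{eq:norm}, so it is not linear.

Let $R\in\cC$ cross $H$, and let $(f,\beta)\neq0$ be a cluster point of the pairs $(f_k,\beta_k)$ from Step 2. By \eqref{eq:signs} and continuity, $\psi:=f-\beta p$ is non-negative on $\Omega_H\cap R$ and non-positive on $\Omega_H\setminus R$. Suppose that $\beta\leq0$. Then $\psi$ is convex, so $\psi\leq0$ on $\Omega_H$ by Lemma \ref{lem:cross} ($1^\circ$). It attains its maximum $0$ on this open set, so it vanishes identically. This is impossible, since $p$ is not linear. Hence $\beta>0$, and $f/\beta$ is the required functional.

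\textit{Step 5: Comparison with $\tilde p$.}
Write $E=\ker\eta$ with $\eta\in Z^*$, and choose $u\in H$ with $\eta(u)=1$. Then $Z=L\oplus\RR u\oplus\RR e$. For $y\in\Omega_L$, the continuous functions
$$t\mapsto\eta(z_k(y+tu))=t+\eta(e)\,q_k(y+tu)$$
converge to $t$ uniformly near $t=0$. So, for large $k$, they have zeros $t_k(y)$ with $t_k(y)\to0$. Put
$$w_k(y):=z_k(y+t_k(y)u)\in E\cap\bd Q_k.$$
Then $w_k(y)\to y$.

Near any point of $\Omega_L$, the subspace $E$ contains a point $y'+te$ with $y'\in\Omega_H$ and $t>0$. This point lies in $\intt Q_k$ for large $k$, so $Q_k$ crosses $E$. Hence there are $\tilde f_k\in E^*$, independent of $y$, such that
\begin{equation}\label{eq:tilde}
\tilde p(w_k(y))=\tilde f_k(w_k(y))\quad\text{for each }y\in\Omega_L\text{ and all large }k.
\end{equation}
Define linear maps $T_k:E\to L\times\RR$ by
$$T_k(y+su+te):=\Bigl(y,\ \frac{t-\ell_k(y+su)}{\varepsilon_k}\Bigr)\qquad(y\in L,\ y+su+te\in E).$$
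For $y\in\Omega_L$, locally uniform convergence gives
$$T_kw_k(y)=\bigl(y,\,p_k(y+t_k(y)u)\bigr)\longrightarrow(y,p(y)).$$
By Lemma \ref{lem:rep} ($2^\circ$), $p$ is not linear on $\Omega_L$. So there are $y^1,y^2,y^3\in\Omega_L$ such that the vectors $(y^i,p(y^i))$ form a basis of $L\times\RR$. It follows that $T_k$ is bijective for large $k$. Put $G_k:=\tilde f_k\circ T_k^{-1}$. By \eqref{eq:tilde},
$$G_k(T_kw_k(y))\longrightarrow\tilde p(y)\quad\text{for each }y\in\Omega_L.$$
Taking $y=y^1,y^2,y^3$ shows that $G_k$ converges to a linear functional $G$ on $L\times\RR$. Then $\tilde p(y)=G(y,p(y))$ for all $y\in\Omega_L$, that is, $\tilde p=\lambda p+\ell$ on $\Omega_L$ with $\lambda\in\RR$ and $\ell\in L^*$. If $\lambda\leq0$, then $\tilde p$ would be both convex and concave on $\Omega_L$, hence linear there. This contradicts Lemma \ref{lem:rep} ($2^\circ$), so $\lambda>0$.
\end{proof}

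\begin{corollary}\label{cor:local}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] Every admissible subspace of dimension three carries a representing function.
\item[$2^\circ$] If $p$ and $p'$ are representing functions on $E$ and $E'$, and $L\subseteq E\cap E'$ is an admissible plane, then $p\sim p'$ on $\Omega_L$. The case $E=E'$ is allowed.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\dim X\geq4$, assertion $1^\circ$ follows from Proposition \ref{prop:local}. For $2^\circ$, choose a four-dimensional $Z\supseteq E+E'$ and a three-dimensional $H\notin\{E,E'\}$ with $L\subseteq H\subseteq Z$. On $\Omega_L$, both $p$ and $p'$ are equivalent to the function that Proposition \ref{prop:local} provides on $H$.
\end{proof}

\subsection{The whole space}

\begin{theorem}\label{th:global}
Under the assumptions of Section \ref{sec:frame}, there is a continuous, non-linear, sublinear function $p:\Omega\to\RR$ such that every $R\in\cC$ satisfies \eqref{eq:sandwich} for some $f\in X^*$. Moreover:
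\begin{itemize}
\item[$1^\circ$] $p$ is unique up to equivalence, and it is non-linear on every admissible plane.
\item[$2^\circ$] If no member has a facet, then every member is regular for $p$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: Gluing along the planes through one vector.}
Fix $a\in\Omega\setminus\{0_X\}$. In Steps 1 and 2, $L$ denotes a plane containing $a$, and $E$ a three-dimensional subspace containing $a$. By Corollary \ref{cor:local}, the restrictions to $\Omega_L$ of all representing functions on subspaces $E\supseteq L$ lie in a single equivalence class $\mathcal{P}_L$.

Choose one such subspace $E_0$ and a representing function on it. By Lemma \ref{lem:rep} ($1^\circ$), some member $R_0$ with $a\in\intt R_0$ is regular for this function. Call a function on $\Omega_L$ or $\Omega_E$ \emph{normalized} if it vanishes on the part of $\bd R_0$ in its domain and equals $-1$ at $a$. By Lemma \ref{lem:cross} ($2^\circ$), an equivalence class contains at most one normalized function.

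Let $\tilde p$ be representing on $E$, and let $f\in E^*$ agree with $\tilde p$ on $\Omega_E\cap\bd R_0$. The class of $\tilde p$ contains a normalized function exactly when $f(a)>\tilde p(a)$. By Lemma \ref{lem:cross} ($2^\circ$) applied to a plane $L\subseteq E$, the same inequality decides whether $\mathcal{P}_L$ contains a normalized function. The inequality holds on $E_0$, and any two planes through $a$ lie in a common $E$. Therefore every $\mathcal{P}_L$ contains exactly one normalized function $p_L$. Also, every representing function on every $E$ is equivalent to a normalized one, whose restriction to each $\Omega_L$ with $L\subseteq E$ is $p_L$.

Consequently the functions $p_L$ agree on overlaps and define a function $p_a:\Omega\to\RR$. For each $E$, the representing functions on $E$ are exactly the functions equivalent to $p_a|_{\Omega_E}$. Any two vectors lie in some $E$, so $p_a$ is sublinear. It is non-positive on the non-empty open set $\intt R_0$, so it is continuous.

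\textit{Step 2: Members with $a$ in their interior.}
Let $a\in\intt R$. For each $E$, let $f_E\in E^*$ be the functional associated with $R$ and $p_a|_{\Omega_E}$. On a plane $L\subseteq E$, it is determined by the values of $p_a$ on $\Omega_L\cap\bd R$. As in Step 1, the $f_E$ are therefore restrictions of one function $f:X\to\RR$. This function is linear, because any two vectors lie in some $E$. It satisfies \eqref{eq:sandwich} with $p_a$ in the role of $p$. Since $f\geq p_a$ on $\intt R$, it is bounded below on a ball, so $f\in X^*$.

\textit{Step 3: Independence of the vector.}
Let $a,b\in\Omega$ be linearly independent, and choose a member $R$ with $a,b\in\intt R$. By Step 2, after subtracting linear functionals, we may assume that $p_a$ and $p_b$ vanish on $\Omega\cap\bd R$. Let $E$ be a three-dimensional subspace containing $a$ and $b$. Both functions are representing on $E$, so $p_b=\lambda_Ep_a+\ell_E$ on $\Omega_E$ with $\lambda_E>0$. Lemma \ref{lem:cross} ($2^\circ$) gives $\ell_E=0$. By Lemma \ref{lem:rep} ($2^\circ$), $p_a$ does not vanish identically on $\Omega\cap\spn\{a,b\}$. So $\lambda_E$ does not depend on $E$, and $p_a\sim p_b$.

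Every member has an interior point $b$ that is linearly independent of $a$. By Step 2 applied to $b$, the function $p:=p_a$ has the property stated in the theorem.

\textit{Step 4: Proof of $1^\circ$.}
Every admissible plane contains some $b\in\Omega$ that is linearly independent of $a$. Since $p\sim p_b$, Lemma \ref{lem:rep} ($2^\circ$) shows that $p$ is non-linear on this plane.

Let $p'$ be another function with the stated properties. Choose $x,y\in\Omega$ that satisfy \eqref{eq:strict} for $p'$ and make $a,x,y$ linearly independent. Then $p'$ is representing on every three-dimensional subspace containing $x$ and $y$. It also agrees with a linear functional on the boundary of each member. The argument of Step 3, with $(x,y,p_x,p')$ in the role of $(a,b,p_a,p_b)$, gives $p'\sim p_x\sim p$.

\textit{Step 5: Proof of $2^\circ$.}
Suppose that $R$ is not regular, so that $p=f$ on $\intt R$. Choose linearly independent vectors $x,y,v,w\in\Omega$ such that $x,y$ satisfy \eqref{eq:strict} and $v,w\in\intt R$. By (A1), a member $Q$ separates $\{x,y,v\}$ from $\{w\}$. Since $p$ is not linear on $\Omega\cap Q$, this member is regular. Let $g$ be its functional. Then $g-f$ is positive at $v$ and negative at $w$, and
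$$\emptyset\neq(\intt R)\cap\ker(g-f)\subseteq\bd Q.$$
So $Q$ has a facet.
\end{proof}

\section{On the Characterization of Bishop-Phelps Cones by Cone Separation}\label{sec:cones}

\subsection{Non-symmetric separation in both orders}

\begin{theorem}\label{th:main}
Let $\dim X\geq4$ and let $\cC$ be a dilating family. Assume that \eqref{eq:both} holds for all finite cones $C,K$ with at most five rays in total. Then there is a continuous, non-linear, sublinear function $p:X\to\RR$, unique up to equivalence, such that for every $R\in\cC$ there is $f\in X^*$ with
\begin{equation}\label{eq:between}
C_p^>(f)\subseteq R\subseteq C_p(f).
\end{equation}
Moreover:
\begin{itemize}
\item[$1^\circ$] For every $R\in\cC$, either $R\in\BP(p)$ or $p$ is linear on $R$.
\item[$2^\circ$] The subfamily $\cC\cap\BP(p)$ is dilating.
\item[$3^\circ$] If no member of $\cC$ has a facet, then $\cC\subseteq\BP(p)$.
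\end{itemize}
\end{theorem}

\begin{proof}
We use setting (I). If $A$ and $B$ are linearly separated, then some member $R$ contains $A\cup(-B)$ in its interior. Since $R$ is pointed, $B\cap R=\emptyset$. This proves (A1), and (A2) is the hypothesis. So Theorem \ref{th:global} and Lemma \ref{lem:sandwich} give everything except $2^\circ$.

Let $h\in X^*$ be positive on a non-empty finite set $A$. Since $p$ is non-linear on every plane, some $x,y\in\ker h$ satisfy \eqref{eq:strict}. After a small perturbation, they also satisfy $h(x)>0$ and $h(y)>0$. By $1^\circ$, any member with $A\cup\{x,y\}$ in its interior belongs to $\BP(p)$.
\end{proof}

\begin{corollary}\label{cor:norm}
In Theorem \ref{th:main}, assume in addition that $X$ is a Banach space, that no member has a facet, and that
\begin{itemize}
\item $R\in\cC$ implies $-R\in\cC$;
\item some member is well-based;
\item for each $x\neq0_X$, some member contains neither $x$ nor $-x$.
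\end{itemize}
Then $\cC\subseteq\BP(p)$ for a norm $p$ that induces the topology of $X$.
\end{corollary}

\begin{proof}
The function $x\mapsto p(-x)$ also has the property \eqref{eq:between}. By uniqueness, $p(-x)=\lambda p(x)+\ell(x)$. The seminorm $N(x):=p(x)+p(-x)$ is not zero and satisfies $N=\lambda N$. Hence $\lambda=1$ and $N=2p+\ell\sim p$, so we may assume that $p$ is a seminorm. If $p(x)=0$, then every $C_p(f)$ contains $x$ or $-x$. Thus $p$ is a norm.

Let $R=C_p(f)$ be a well-based member, with $g\geq\|\cdot\|$ on $R$. Choose $a$ with $f(a)-p(a)=1$. If $x\in\ker f$ and $p(x)\leq1$, then $a\pm x\in R$, and so
$$2\|x\|\leq\|a+x\|+\|a-x\|\leq2g(a).$$
Therefore $p$ and $\|\cdot\|$ are equivalent norms on $\ker f$. This hyperplane is then complete, hence closed, for $p$. So the decomposition $X=\ker f\oplus\RR a$ is topological for both norms.
\end{proof}

\subsection{Symmetric separation and convex hull criteria}

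We say that $\cC$ \textbf{shatters} a finite set $F\subseteq X$ if, for every $A\subseteq F$, some member separates $A$ from $F\setminus A$. A dilating family shatters every finite linearly independent set.

\begin{theorem}\label{th:equiv}
Let $\dim X\geq4$ and let $\cC$ be a dilating family. Consider the following assertions:
\begin{itemize}
\item[$1^\circ$] $\cC\subseteq\BP(p)$ for a continuous sublinear function $p$.
\item[$2^\circ$] \eqref{eq:both} holds for all non-trivial cones.
\item[$3^\circ$] Every finite set shattered by $\cC$ is linearly independent.
\item[$4^\circ$] There is a vector space $V$ of real functions on $\mathbb{S}_X$ such that, for all finite cones $C,K$,
\begin{align*}
\cS(C,K\mid\cC)\neq\emptyset&\ \Longrightarrow\ \exists\,\varphi\in V:\ \varphi<0\text{ on }B_C,\ \varphi>0\text{ on }B_K\\
&\ \Longrightarrow\ \cS(C,K\mid\Cvx)\neq\emptyset.
\end{align*}
\item[$5^\circ$] \eqref{eq:both} holds for all finite cones with at most five rays in total.
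\end{itemize}
Then $1^\circ\Rightarrow2^\circ\Rightarrow3^\circ\Rightarrow5^\circ$ and $1^\circ\Rightarrow4^\circ\Rightarrow5^\circ$. In particular, each assertion implies the conclusions of Theorem \ref{th:main}. If no member has a facet, then all five assertions are equivalent. If $\dim X=n<\infty$, the same is true with $3^\circ$ replaced by the condition that no set of $n+1$ vectors is shattered.
\end{theorem}

\begin{proof}
Proposition \ref{prop:easy} gives $1^\circ\Rightarrow2^\circ$. In the absence of facets, Theorem \ref{th:main} gives $5^\circ\Rightarrow1^\circ$.

$2^\circ\Rightarrow3^\circ$: Suppose that a shattered set $F$ satisfies a non-trivial relation $\sum_{x\in F}\lambda_xx=0_X$. Since $F$ lies in the interior of a pointed convex cone, coefficients of both signs occur. The rays with positive coefficients and the rays with negative coefficients form two cones. They are separated in both orders but not linearly, which contradicts $2^\circ$.

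$3^\circ\Rightarrow5^\circ$: Suppose that $P\in\cN(C,K\mid\cC)$ and $Q\in\cN(K,C\mid\cC)$, where $C,K$ are finite cones with $\cN(C,K\mid\Lin)=\emptyset$. By Gordan's alternative, there is a relation
\begin{equation}\label{eq:relation}
\sum_{a\in A}\lambda_aa=\sum_{b\in B}\mu_bb
\end{equation}
with $A\subseteq B_C$, $B\subseteq B_K$, $F:=A\cup B\neq\emptyset$, and positive coefficients. Choose $F$ minimal. Then \eqref{eq:relation} is the only linear relation on $F$ up to a factor, since a second one could be used to remove a term without reversing any sign.

Let $A'\subseteq F$ be different from $A$ and $B$. By Gordan's alternative, some functional is positive on $A'\cup(-(F\setminus A'))$. So a member separates $A'$ from $F\setminus A'$. The subsets $A$ and $B$ are realized by $P$ and $Q$. Thus the linearly dependent set $F$ is shattered.

If $\dim X=n$, we can arrange that $|F|=n+1$. Indeed, the sets $U:=(\intt P)\setminus Q$ and $W:=(\intt Q)\setminus P$ are open. So $0_X$ is an interior point of the convex hull of finitely many points of $U\cup(-W)$. We perturb these points so that any $n$ of them are linearly independent, and start from the corresponding rays.

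$1^\circ\Rightarrow4^\circ$: Take $V:=\{(f+\alpha p)|_{\mathbb{S}_X}\mid f\in X^*,\ \alpha\in\RR\}$. The first implication follows from Lemma \ref{lem:sandwich}. For the second, use the convex cone $\{f+\alpha p\leq0\}$ if $\alpha\geq0$, and the convex cone $\{f+\alpha p\geq0\}$ if $\alpha<0$.

$4^\circ\Rightarrow5^\circ$: Suppose that $C,K,P,Q$ are as above, and let $r$ be the common value in \eqref{eq:relation}. Then $r\neq0_X$, and both $A$ and $B$ are non-empty. Fix $a\in A$, $b\in B$ and a small vector $v\notin\RR r$. Add the ray through $a+v/\lambda_a$ to $C$ and the ray through $b+v/\mu_b$ to $K$. The cones $P$ and $Q$ still separate, and both $r$ and $r':=r+v$ now lie in $(\conv C)\cap(\conv K)$. In particular, they lie in $(\intt P)\cap(\intt Q)$. Rescale them to unit vectors.

By $4^\circ$, there are $\varphi,\psi\in V$, both negative on $B_C$ and positive on $B_K$, with $\varphi<0<\psi$ on $\{r,r'\}$. Some convex combination $\theta$ of them satisfies $\theta(r)+\theta(r')=0$. Since a member separates $\{r\}$ from $\{r'\}$, there is also $\chi\in V$ with $\chi(r)<0<\chi(r')$. If $\theta(r)=0$, we add a small positive multiple of $\chi$ to $\theta$.

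We obtain a function in $V$ that is negative on $B_C$, positive on $B_K$, and has opposite non-zero signs at $r$ and $r'$. After relabeling, it is negative at $r$. By $4^\circ$, a convex cone separates $C\cup\RR_+r$ and $K\cup\RR_+r'$ in one of the two orders. This is impossible, because a convex cone containing $C$ contains $r'$, and a convex cone containing $K$ contains $r$.
\end{proof}

\begin{remark}\label{rem:hull}
Let $\Phi$ be any map from $\mathbb{S}_X$ into a real vector space. Suppose that, for finite cones,
$$\cS(C,K\mid\cC)\neq\emptyset\iff\conv\Phi(B_C)\cap\conv\Phi(B_K)=\emptyset.$$
Then $4^\circ$ holds for the space $V$ of affine functions composed with $\Phi$. The criterion of \cite[Th. 4.6]{GGMT} corresponds to $\Phi(x)=x$. So, in dimension at least four, no choice of $\Phi$ leads to a dilating family without facets that is not of Bishop-Phelps type.
\end{remark}

We close this section with three examples concerning the hypotheses of Theorem \ref{th:main}.

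\begin{example}[The theorem fails in dimension three]\label{ex:three}
In Euclidean $\RR^3$, let $\cC_0$ consist of the cones $\{x\mid\langle v,x\rangle\geq\alpha\|x\|\}$ with $\|v\|=1$ and $0<\alpha\leq1/2$. Let $R:=R_1\cap R_2$, where $R_1,R_2$ are circular cones of half-angle $\pi/6$ whose axes form the angle $\pi/12$. The family $\cC:=\cC_0\cup\{R,-R\}$ is dilating, and its members are rotund and well-based.

We check \eqref{eq:both} for finite cones. For two members of $\cC_0$, it follows from Proposition \ref{prop:easy}, and for the pair $R,-R$ it is clear. By symmetry, it remains to consider $R$ and some $P\in\cC_0$. The circle $\Gamma:=\mathbb{S}_X\cap\bd P$ has diameter at least $\sqrt3$. Each $\Gamma\cap R_i$ is empty or an arc of diameter at most $1$, hence shorter than a semicircle. So $\Gamma\cap R$ is connected or empty.

Suppose that there is a minimal relation \eqref{eq:relation} with $A\subseteq(\intt R)\setminus P$ and $B\subseteq(\intt P)\setminus R$, and call its common value $r$. It has at most four terms. By the convexity of $P$ and $R$, each side has at least two. So $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$ span different planes. Each segment $[r,a_i]$ meets $\bd P$ at a point of $R$. The plane $\spn B$ meets $\bd P$ in two rays. These rays are not in $R$, because each $b_i$ lies between $r$ and one of them. We obtain two crossing chords of $\Gamma$, one with its endpoints in $R$ and one with its endpoints outside $R$. This contradicts the connectedness of $\Gamma\cap R$.

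Now suppose that a continuous, non-linear, sublinear $p$ satisfies \eqref{eq:between} for all members. Then $p$ agrees with a linear functional on each circle $\Gamma$ as above. Letting $\alpha\to0$, we see that on each great circle $p$ is a trigonometric polynomial of degree at most one. So the even part of $p$ is constant on $\mathbb{S}_X$, and the odd part is linear on every plane, hence linear. Thus $p\sim\|\cdot\|$. It follows that $\mathbb{S}_X\cap\bd R$ lies in an affine plane. This is false, since it contains arcs of two different circles.
\end{example}

\begin{example}[Facets allow exceptional members]\label{ex:facet}
Let $X=\RR^n$ with $n\geq4$, let $p=\|\cdot\|_1$, and let $R\subseteq\RR^n_+$ be a solid circular cone. The family $\cC:=\BP(p)\cup\{R\}$ is dilating, and $R$ satisfies \eqref{eq:between} with $f(x)=x_1+\dots+x_n$. For $Q=C_p(g)$ with $C_p^>(g)\neq\emptyset$, we have $f=p>g$ on $R\setminus Q$ and $g>p\geq f$ on $\intt Q$. So \eqref{eq:both} holds for all non-trivial cones. By uniqueness, $\cC\subseteq\BP(p')$ would imply $p'\sim p$. This is impossible, because all cones in $\BP(p)$ are polyhedral.
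\end{example}

\begin{example}[The dilation property cannot be dropped]\label{ex:dil}
Let $R_1,R_2$ be circular cones in $\RR^n$, $n\geq4$, placed as in Example \ref{ex:three}. The rotund cones $R_1\cap R_2$ and $R_1$ are nested, so this two-member family satisfies \eqref{eq:both} vacuously. Their common boundary spans $\RR^n$. If both belonged to one family $\BP(p)$, their functionals would coincide, and the cones would be equal.
\end{example}

\section{Separation of Sets without Cone Properties}\label{sec:sets}

A \textbf{strictly convex body} in a real normed space $Y$ is a bounded, closed, convex set with non-empty interior whose boundary contains no non-degenerate segment. As before, a body $P$ separates $A$ from $B$ if $A\subseteq\intt P$ and $B\cap P=\emptyset$.

A \textbf{section} of a continuous convex function $u:Y\to\RR$ is a set $\{u\leq a\}$, where $a$ is continuous and affine and $\{u<a\}\neq\emptyset$. Its interior is $\{u<a\}$. Euclidean balls are the sections of $\|\cdot\|_2^2$, and Bregman balls \cite{NBN} are sections of more general convex functions.

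\begin{theorem}\label{th:sets}
Let $\dim Y\geq3$ and let $\cB$ be a family of strictly convex bodies in $Y$. Assume that, whenever non-empty finite sets $A,B$ are strictly separated by a closed affine hyperplane, a member of $\cB$ separates $A$ from $B$. Then the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] All members of $\cB$ are sections of one continuous convex function $u:Y\to\RR$.
\item[$2^\circ$] Any two non-empty sets that are separated by members of $\cB$ in both orders are strictly separated by a closed affine hyperplane.
\item[$3^\circ$] Assertion $2^\circ$ holds for sets with at most five points in total.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Rightarrow2^\circ$: If the two members are $\{u\leq a\}$ and $\{u\leq a'\}$, then $a-a'$ is positive on one set and negative on the other. The implication $2^\circ\Rightarrow3^\circ$ is trivial.

$3^\circ\Rightarrow1^\circ$: The cones $\RR_+\cdot(P\times\{1\})$ with $P\in\cB$ are closed, solid, pointed, convex and rotund in $Y\times\RR$. They satisfy (A1) and (A2) in setting (II), and they have no facets. By Theorem \ref{th:global}, all of them are regular for one function $p$. Take $u:=p(\cdot,1)$.
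\end{proof}

In the next theorem, both separation conditions follow from an interpolation property. We do not assume that the circumscribed body depends continuously on the simplex.

\begin{theorem}\label{th:circ}
Let $d\geq3$ and let $\cB$ be a family of strictly convex bodies in $\RR^d$. The following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] Any $d+1$ affinely independent points lie on the boundary of exactly one member of $\cB$.
\item[$2^\circ$] $\cB$ is the family of all sections of a strictly convex function $u:\RR^d\to\RR$ with $u(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
$2^\circ\Rightarrow1^\circ$: Exactly one affine function $a$ agrees with $u$ at the given points, and $\{u<a\}\neq\emptyset$ by strict convexity.

Now assume $1^\circ$.

\textit{Step 1: Two crossing members.}
Let $P,Q\in\cB$ have intersecting interiors, and suppose that neither contains the other. We claim that some affine function $g$ is positive on $P\setminus Q$ and negative on $Q\setminus P$.

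By uniqueness in $1^\circ$, the set $(\bd P)\cap(\bd Q)$ lies in a hyperplane $G=\{g=0\}$. The boundary of $P$ meets both $\intt Q$ and the complement of $Q$. So does its dense subset $(\bd P)\setminus G$, which avoids $\bd Q$ and is therefore disconnected. If $G$ missed $\intt P$, it would meet $P$ in at most one point, and $(\bd P)\setminus G$ would be connected. Hence $G$ meets $\intt P$ and divides $\bd P$ into two connected open caps. One cap lies in $\intt Q$ and the other lies outside $Q$.

Choose the sign of $g$ so that $g<0$ on the first cap. The set $P\cap\{g\leq0\}$ is the closed convex hull of this cap, so it lies in $Q$. Thus $g>0$ on $P\setminus Q$. Exchanging $P$ and $Q$ shows that $g$ has a constant non-zero sign on $Q\setminus P$. This sign is negative, since $Q\setminus P$ contains points arbitrarily close to any point of the first cap. The claim follows.

If two members have disjoint interiors, a hyperplane strictly separates these interiors. Nested members cannot separate two sets in opposite orders. So $\cB$ satisfies assertion $2^\circ$ of Theorem \ref{th:sets}.

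\textit{Step 2: Linearly separated sets.}
Let $h$ be affine, with $h>0$ on $A$ and $h<0$ on $B$, where $A,B$ are non-empty and finite. Put $G:=\{h=0\}$. The member $Q$ circumscribed about a large simplex contains $A\cup B$ in its interior. Choose a $(d-1)$-simplex $\sigma\subseteq G$ that contains $Q\cap G$ in its relative interior. Choose $w$ with $h(w)<0$ so close to the barycenter of $\sigma$ that $w\in\intt\conv(\sigma\cup\{b\})$ for every $b\in B$.

Let $P$ be the member whose boundary contains $w$ and the vertices of $\sigma$. Then $B\cap P=\emptyset$, since otherwise $w\in\intt P$. By strict convexity, the relative interior of $\sigma$ lies in $\intt P$, so the interiors of $P$ and $Q$ intersect. The vertices of $\sigma$ lie in $P\setminus Q$, and $B\subseteq Q\setminus P$.

The function $g$ from Step 1 is therefore positive on $\sigma\supseteq Q\cap G$ and negative on $B$. Suppose that $y\in Q\setminus P$ and $h(y)>0$. For $b\in B$, the function $g$ is then negative on the segment $[y,b]$, which meets $Q\cap G$. This is a contradiction. Hence $Q\cap\{h>0\}\subseteq P$, and so $A\subseteq\intt P$.

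\textit{Step 3: The function $u$.}
By Steps 1 and 2 and Theorem \ref{th:sets}, all members are sections of a convex function $u$. This function is not affine on any line, since a member whose interior meets that line would be unbounded.

Let $\{u\leq a\}$ be any section. If its boundary $\{u=a\}$ lay in a hyperplane, then $\{u<a\}$ would contain an open half-space, hence a line. On that line the convex function $u-a$ would be bounded above, hence constant, which we have just excluded. So $\{u=a\}$ contains $d+1$ affinely independent points. The member through them is a section $\{u\leq a'\}$ with $a'=a$ at these points, so $a'=a$. Thus every section belongs to $\cB$.

In particular, every section is bounded, so $u-\ell$ is bounded below for every linear $\ell$. Taking for $\ell$ all multiples of the coordinate functionals gives the growth condition. Finally, suppose that $u$ is affine on a non-degenerate segment. Choose an affine $a$ that agrees with $u$ on the segment and exceeds $u$ at a point off its line. Then the boundary of the member $\{u\leq a\}$ contains the segment, which is impossible. So $u$ is strictly convex.
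\end{proof}

\begin{remark}
Theorem \ref{th:circ} fails for $d=2$. The positive homothetic copies of any smooth, strictly convex, planar body satisfy $1^\circ$. Santos \cite{San} showed that the associated Delaunay triangulations can be non-regular, whereas the sections of one convex function always produce regular triangulations.
\end{remark}

\section{Conclusions}\label{sec:concl}

For dilating families without facets in dimension at least four, the Bishop-Phelps form is forced by a separation condition on five rays. It is also forced by the existence of a convex hull criterion for symmetric separation. Within this class, a theory like that of \cite{GGMT} can be varied only by changing the sublinear function or by passing to a subfamily. For families with facets, the only additional members are cones on which that function is linear. For the separation of sets by strictly convex bodies, under the assumptions of Theorem \ref{th:sets}, sections of one convex function take the place of Bishop-Phelps cones.

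Three questions remain open here. We have not classified the dilating families that satisfy \eqref{eq:both} in dimension three. We do not know whether four rays suffice in Theorem \ref{th:main}. It would also be interesting to describe the families with unique circumscribed members when the bodies are not assumed to be strictly convex.

\begin{thebibliography}{99}

\bibitem{Aur} F. Aurenhammer, A criterion for the affine equivalence of cell complexes in $\RR^d$ and convex polyhedra in $\RR^{d+1}$, Discrete Comput. Geom. 2 (1987), 49--64.

\bibitem{BP} E. Bishop and R. R. Phelps, The support functionals of a convex set, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 27--35.

\bibitem{Eich} G. Eichfelder, Variable Ordering Structures in Vector Optimization, Springer, 2014.

\bibitem{GGMT} F. Garc\'ia-Casta\~no, C. G\"unther, M. A. Melguizo Padial and C. Tammer, Symmetric and non-symmetric cone separation via Bishop-Phelps cones in normed spaces, arXiv:2503.10184.

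\bibitem{GM} F. Garc\'ia-Casta\~no and M. A. Melguizo-Padial, Directionally fine families of cones: construction principles, approximation, and separation, arXiv:2609.15337.

\bibitem{GMP} F. Garc\'ia-Casta\~no, M. A. Melguizo-Padial and G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, Math. Methods Oper. Res. 97 (2023), 367--382.

\bibitem{GW} C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297--320.

\bibitem{Goo} P. R. Goodey, Homothetic ellipsoids, Math. Proc. Cambridge Philos. Soc. 93 (1983), 25--34.

\bibitem{GKT1} C. G\"unther, B. Khazayel and C. Tammer, Nonlinear cone separation theorems in real topological linear spaces, arXiv:2212.06293.

\bibitem{GKT2} C. G\"unther, B. Khazayel and C. Tammer, Nonlinear strict cone separation theorems in real normed spaces, arXiv:2303.06392.

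\bibitem{Kahn} J. Kahn, Locally projective-planar lattices which satisfy the bundle theorem, Math. Z. 175 (1980), 219--247.

\bibitem{Kas} R. Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, SIAM J. Optim. 20 (2010), 1591--1619.

\bibitem{Mau} H. M\"aurer, Ein axiomatischer Aufbau der mindestens 3-dimensionalen M\"obius-Geometrie, Math. Z. 103 (1968), 282--305.

\bibitem{NBN} F. Nielsen, J.-D. Boissonnat and R. Nock, Bregman Voronoi diagrams: properties, algorithms and applications, arXiv:0709.2196.

\bibitem{Pet} M. Petschke, On a theorem of Arrow, Barankin, and Blackwell, SIAM J. Control Optim. 28 (1990), 395--401.

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{San} F. Santos, On Delaunay oriented matroids for convex distance functions, Discrete Comput. Geom. 16 (1996), 197--210.

\bibitem{Sol} V. Soltan, Convex hypersurfaces with hyperplanar intersections of their homothetic copies, J. Convex Anal. 22 (2015), 145--159.

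\bibitem{WD} R. S. Wenocur and R. M. Dudley, Some special Vapnik-Chervonenkis classes, Discrete Math. 33 (1981), 313--318.

\end{thebibliography}

\end{document}
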